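\documentclass[conference, final, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nin}{{n^\mathrm{i}}}
\newcommand{\kin}{{k^\mathrm{i}}}
\newcommand{\Rin}{{R^\mathrm{i}}}
\newcommand{\nout}{{n^\mathrm{o}}}
\newcommand{\kout}{{k^\mathrm{o}}}
\newcommand{\dout}{{d^\mathrm{o}}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\thr}{\mathrm{T}}
\newcommand{\gen}{\mathrm{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Asymptotically Optimal Symbolwise Erasing for Multi--Trial Decoding with the Guruswami--Sudan Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Multi--trial error/erasure decoding of a concatenated code runs the outer decoder $z$ times, each time with different symbols erased. Senger, Sidorenko, Bossert, and Zyablov located the best erasing thresholds for outer decoders with a constant error/erasure tradeoff factor $\lambda$. They approximated the {\em Guruswami--Sudan (GS)} decoder by a tangent. We treat outer decoders with a convex capability function, including the GS decoder itself. We optimize the error exponent both over thresholds and over all rules that erase a symbol according to its own reliability. In the second class, a greedy rule is best. Our converse holds whenever the exponential bounds on the inner code are tight, as for typical random linear codes above the critical rate. It matches up to a term that is independent of the outer length. Under the linear bounds used by Senger et al., the loss against Forney's exponent becomes explicit. For the GS decoder, it is of order $z^{-2}$ with the best thresholds and of order $2^{-z}$ with the greedy rule. For constant $1<\lambda<2$, it drops from order $(\lambda-1)^z$ to order $((\lambda-1)/\lambda)^z$. For constant $\lambda$, we also improve on the known adaptive erasing strategies.
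\end{abstract}

\section{Introduction}\label{sec:intro}

{\em Multi--trial error/erasure (MTEE)} decoding, introduced by Forney as {\em Generalized Minimum Distance (GMD)} decoding \cite{forney:gmd, forney:book}, lets an algebraic decoder profit from reliability information. The decoder is called several times with different erasure patterns, and its outputs are collected in a list. Every call is expensive, so one asks how much can be achieved with a given decoder and a given number $z$ of trials.

We study this question for concatenated codes on the {\em binary symmetric channel (BSC)}. The inner code has a {\em Maximum Likelihood (ML)} decoder with error exponent $E_0$. The outer code is typically a {\em Reed--Solomon (RS)} code with distance $\dout$. Our measure is the exponent of the probability that the transmitted codeword is missing from the list. With an unlimited number of trials, Forney's exponent $E_0\dout$ is attained. If $z$ trials give $E_0(\dout-g)$, we call $g$ the {\em loss}.

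Blokh and Zyablov \cite{blokh_zyablov} found the best erasing thresholds for an outer {\em Bounded Minimum Distance (BMD)} decoder. Senger, Sidorenko, Bossert, and Zyablov \cite{ssbz:2010, ssbz:2011} extended this to decoders for which an error costs as much as $\lambda$ erasures, where $1<\lambda\leq2$ is constant; see also \cite{senger:thesis}. The main theorem of \cite{ssbz:2011} has three limitations. First, the {\em Guruswami--Sudan (GS)} decoder \cite{guruswami_sudan} has no constant $\lambda$ and must be replaced by a weaker {\em tangent decoder}. Second, the inner code enters through a linear approximation of its error and erasure exponents. Third, thresholds are compared only with other thresholds.

We address all three. Theorem~\ref{thm:main} covers convex decoder capability functions, nonlinear inner exponents, and all rules that erase a symbol according to its own reliability. It gives an achievable exponent and, when the inner exponents are tight, a converse that matches for long outer codes. Theorem~\ref{thm:location} solves the resulting optimization for linear inner exponents and contains the threshold formula of \cite{ssbz:2011} as a special case. Theorem~\ref{thm:GS} evaluates the solution for the GS decoder. The best rule is a greedy one, whose erasure patterns are not nested.

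Several ingredients have a history. Bounding a weighted average over the trials is Forney's argument \cite{forney:gmd}, and linear programming was applied to thresholds in \cite{blokh_zyablov}. Distributing the binary digits of a quantized reliability over logarithmically many decoders is the idea of Weldon's weighted erasure decoding \cite{weldon}, extended to nonbinary codes in \cite{wainberg_wolf}. For BMD decoding under the approximation of \cite{ssbz:2011}, our greedy rule reduces to such a binary expansion, and we do not claim that idea as new. Our contribution is the optimum for general decoders and inner exponents. Non--nested random patterns also appear in the rate--distortion approach of \cite{nguyen}.

A related line of work chooses nested patterns {\em adaptively}, from the whole reliability vector. This was done for $\lambda=2$ by Kovalev \cite{kovalev}, see also \cite{weber}, and for constant $\lambda$ in \cite{sidorenko:2009, chaaban}. Theorem~\ref{thm:adaptive} gives an adaptive strategy whose loss decays faster in $z$ for every $1<\lambda\leq2$. Finally, RS codes over suitable fields have recently been list decoded in polynomial time far beyond the GS radius \cite{brakensiek, jeronimo}. That work strengthens the outer decoder, whereas we ask how to use a given one.

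Section~\ref{sec:conc} fixes the model. Section~\ref{sec:rules} derives the optimal erasing rules and Section~\ref{sec:locations} their threshold locations. Section~\ref{sec:GS} is devoted to the GS decoder and Section~\ref{sec:adaptive} to adaptive erasing. A numerical example and conclusions follow in Sections~\ref{sec:num} and \ref{sec:conclusions}.

\section{Concatenated Codes and Their MTEE Decoding}\label{sec:conc}

The inner code is binary and linear, with length $\nin$ and dimension $\kin=\lfloor\Rin\nin\rfloor$. The outer code over $\F_{2^\kin}$ has parameters $\nout,\kout,\dout$. The BSC has crossover probability $0<p<1/2$. We let $\nin\to\infty$ and keep $z$ and the outer parameters fixed. A probability has {\em exponent at least} $c$ if it is at most $\exp(-(c-o(1))\nin)$. {\em Exponent at most} $c$ is defined analogously.

\subsection{Inner Decoding}

Each received inner word $\mathbf{r}$ is ML--decoded to $\tilde{\mathbf{c}}$ by subtracting a fixed coset leader. The resulting outer symbol is {\em correct} or {\em wrong}. As in \cite{forney:1968, ssbz:2011}, its reliability is
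\begin{equation*}
  v:=\frac{1}{\nin}\ln\frac{\Pr(\mathbf{r}|\tilde{\mathbf{c}})}{\sum_{\mathbf{c}\neq\tilde{\mathbf{c}}}\Pr(\mathbf{r}|\mathbf{c})}.
\end{equation*}
Correctness and $v$ depend only on the channel noise, so they are independent and identically distributed over the $\nout$ positions. Conditioning on the coset of the noise shows that
\begin{equation}\label{eqn:posterior}
  \Pr(\text{wrong}\mid v)=e^{-v\nin}\Pr(\text{correct}\mid v).
\end{equation}

A {\em profile} is a continuous, strictly decreasing function $\beta$ on an interval $[0,\Tmax]$ with $\beta(0)=:E_0>0$, $\beta(\Tmax)=0$, and
\begin{equation}\label{eqn:slope}
  \beta(T)-\beta(T')\leq (T'-T)/2\quad\text{for } T\leq T'.
\end{equation}
We put $\alpha(T):=\beta(T)+T$, which increases strictly from $E_0$ to $\Tmax$. A sequence of inner codes {\em has} profile $\beta$ if, for every $T\in[0,\Tmax]$,
\begin{align}
  \Pr(\text{wrong or }v\leq T)&\leq e^{-(\beta(T)-o(1))\nin},\label{eqn:beta}\\
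  \Pr(\text{wrong and }v> T)&\leq e^{-(\alpha(T)-o(1))\nin}.\label{eqn:alpha}
\end{align}
The profile is {\em exact} if the probability in (\ref{eqn:beta}) also has exponent at most $\beta(T)$ for $0<T<\Tmax$.

The following lemma supplies profiles. It is a form of Forney's bounds \cite{forney:1968}; for their tightness see \cite{somekh_merhav}. We include a proof because we need one linear code for all $T$. Let $H$ and $D$ be binary entropy and divergence in nats, and let $\ell:=\ln\frac{1-p}{p}$. Define $\omega<1/2$ by $H(\omega)=(1-\Rin)\ln2$.

\begin{lemma}\label{lemma:profile}
Let $\Rin>0$ be below capacity, i.e. $\omega>p$.

(a) Let $E_0$ be Gallager's exponent \cite{gallager}, i.e. the maximum of
\begin{equation*}
  \rho H(\omega)-(1+\rho)\ln\left(p^\frac{1}{1+\rho}+(1-p)^\frac{1}{1+\rho}\right)
\end{equation*}
over $0\leq\rho\leq1$, and let $s:=\rho/(1+\rho)\in(0,1/2]$ for the maximizing $\rho$. There are inner codes with the {\em linear profile}
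\begin{equation}\label{eqn:linear}
  \beta(T)=E_0-sT,\qquad \alpha(T)=E_0+(1-s)T.
\end{equation}

(b) If $\Rin$ is at least the critical rate, i.e. $H'(\omega)\geq\ell/2$, there are inner codes with the exact profile $\beta(T)=D(\omega-T/\ell\,\|\,p)$, where $\Tmax=\ell(\omega-p)$.
\end{lemma}

\begin{IEEEproof}
Write $n$ for $\nin$. For noise $\mathbf{e}$ and generator matrix $G$, let $L:=\sum_{\mathbf{a}\neq\mathbf{0}}e^{\ell(|\mathbf{e}|-|\mathbf{e}+\mathbf{a}G|)}$. Suppose $G$ has full rank. A wrong symbol has $L\geq1$ and a correct one has $L=e^{-vn}$. Hence, the event in (\ref{eqn:beta}) is $\{L\geq e^{-Tn}\}$. By (\ref{eqn:posterior}), the probability in (\ref{eqn:alpha}) is $\Ex[L;\,L<e^{-Tn}]$. For $0<s\leq1$, the two probabilities are therefore at most
\begin{equation}\label{eqn:markov}
  e^{sTn}\,\Ex_\mathbf{e}L^s\quad\text{and}\quad e^{-(1-s)Tn}\,\Ex_\mathbf{e}L^s.
\end{equation}
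Choose $G$ uniformly at random. It has full rank with probability tending to one. For $s\leq\sigma\leq1$, subadditivity of $t\mapsto t^\sigma$ and Jensen's inequality give
\begin{equation*}
  \Ex_G L^s\leq e^{s\ell|\mathbf{e}|}\left(e^{-H(\omega)}(1+e^{-\sigma\ell})\right)^{ns/\sigma}.
\end{equation*}

For (a), take $\sigma=1-s$. Averaging over $\mathbf{e}$ gives $\Ex L^s\leq e^{-E_0n}$. Now apply Markov's inequality to the choice of $G$ and use (\ref{eqn:markov}).

For (b), let $T<\Tmax$ and $\theta:=\omega-T/\ell$. Take $s=1-H'(\theta)/\ell$ and $\sigma=H'(\omega)/\ell$. Then $0<s\leq1/2\leq\sigma<1$ and $s=-\beta'(T)$, which proves (\ref{eqn:slope}). Since $e^{-H(\omega)}(1+e^{-\sigma\ell})=e^{-\sigma\ell\omega}$,
\begin{equation*}
  e^{sTn}\,\Ex L^s\leq\Ex\, e^{s\ell(|\mathbf{e}|-\theta n)}=e^{-D(\theta\|p)n}.
\end{equation*}
With probability at least $1-1/n$, the matrix $G$ meets this bound up to a factor $n^2$ at all points $T=i\Tmax/n$, $0\leq i<n$. Both probabilities are monotone in $T$, so (\ref{eqn:beta}) and (\ref{eqn:alpha}) follow for all $T$.

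For exactness, fix $\mathbf{e}$ and count the $\mathbf{a}\neq\mathbf{0}$ with $|\mathbf{e}+\mathbf{a}G|\leq\omega n+\sqrt n$. This is a sum of pairwise independent indicators with mean $e^{\Omega(\sqrt n)}$. By Chebyshev's inequality, it vanishes with probability $e^{-\Omega(\sqrt n)}$. Thus, with probability tending to one, at least half of the vectors $\mathbf{e}$ of every weight have such an $\mathbf{a}$. Those of weight $\lceil\theta n+\sqrt n\rceil$ satisfy $L\geq e^{-Tn}$, and their total probability has exponent $D(\theta\|p)$.
\end{IEEEproof}

The approximation in \cite{ssbz:2011} uses the exponents $E_0-sT$ and $E_0+sT$. After rescaling $T$, this is the case $s=1/2$ of (\ref{eqn:linear}). By (\ref{eqn:slope}), codes with any profile also have this linear profile with $s=1/2$ and the same $E_0$.

\subsection{Outer Decoding}

We describe the outer decoder by a number $\delta>0$ and a {\em capability function} $\psi$ on $[0,\infty)$. We assume that $\psi$ is convex and differentiable, with $\psi(0)=0$ and $\psi(b)\geq b$. A trial with $\tau$ erasures and $\varepsilon$ errors succeeds if and only if $\tau+\varepsilon<\delta$ and $\varepsilon<\psi(\delta-\tau-\varepsilon)$. Only our converse uses the ``only if''. Equivalently, the trial fails if and only if
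\begin{equation}\label{eqn:fail}
  \tau+\varepsilon\geq\delta-b\ \text{ and }\ \varepsilon\geq\psi(b)\ \text{ for some } b\in[0,\delta].
\end{equation}

The condition $\tau+\lambda\varepsilon<\delta$ with constant $1<\lambda\leq2$ corresponds to
\begin{equation*}
  \psi(b)=\mu b,\qquad \mu:=1/(\lambda-1).
\end{equation*}
BMD decoding has $\lambda=2$ and $\delta=\dout$. For an RS code with $K:=\kout-1\geq1$, the GS decoder with sufficiently large multiplicity returns the codewords with $(\nout-\tau-\varepsilon)^2>K(\nout-\tau)$ \cite{guruswami_sudan}. Substituting $\nout-\tau-\varepsilon=K+b$ gives
\begin{equation}\label{eqn:psiGS}
  \delta=\dout,\qquad \psi(b)=b+b^2/K.
\end{equation}

A {\em symbolwise rule} is a map $v\mapsto J(v)\subseteq\{1,\ldots,z\}$, which may depend on $\nin$. A symbol with reliability $v$ is {\em kept} in the trials from $J(v)$ and erased in the others. A {\em threshold rule} has $J(v)=\{k:v>T_k\}$ with $T_1\leq\cdots\leq T_z$. The residual codeword error probability $P_e$ is the probability that all $z$ trials fail.

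\section{Optimal Erasing Rules}\label{sec:rules}

Let $0\leq T_1\leq\cdots\leq T_z\leq T_{z+1}:=\Tmax$. We give trial $k$ the {\em weight}
\begin{equation}\label{eqn:y}
  y_k:=\beta(T_k)-\beta(T_{k+1}),
\end{equation}
so that $Y:=y_1+\cdots+y_z=\beta(T_1)$. Extend $\beta$ by $E_0$ to the left of $0$ and by $0$ to the right of $\Tmax$. The {\em greedy rule} processes a symbol with reliability $v$ as follows.
\begin{enumerate}
  \item Set the budget to $B:=\beta(v)$.
  \item For $k=z,z-1,\ldots,1$: if $y_k\leq B$, erase the symbol in trial $k$ and subtract $y_k$ from $B$. Otherwise, keep it in trial $k$.
\end{enumerate}
Trial $k$ still erases every symbol with $v\leq T_k$. It also erases more reliable symbols when their remaining budget allows.

For $y,u\geq0$, define
\begin{equation*}
  \Phi(y,u):=\min_{0\leq b\leq\delta}\{y(\delta-b)+u\psi(b)\}.
\end{equation*}
We maximize $\sum_{k=1}^z\Phi(y_k,u_k)$ over $T_1,\ldots,T_z$ as above and over $u_1,\ldots,u_z\geq0$, subject to one of the two systems
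\begin{align}
  Y+u_1+\cdots+u_k&\leq\alpha(T_k),\quad k=1,\ldots,z,\tag{T}\\
  Y+u_k&\leq\alpha(T_k),\quad k=1,\ldots,z.\tag{G}
\end{align}
The maxima exist by compactness. We denote them by $W_\thr$ and $W_\gen$.

\begin{theorem}\label{thm:main}
Let the inner codes have profile $\beta$, and let the outer decoder be given by $\delta$ and $\psi$ as in Section~\ref{sec:conc}.

(a) With the respective maximizing $T_1,\ldots,T_z$, the exponent of $P_e$ is at least $W_\thr$ for the threshold rule and at least $W_\gen$ for the greedy rule.

(b) Let the profile be exact and $\nout\geq\delta+z$. Then the exponent of $P_e$ is at most $W_\thr+z\Tmax$ for all threshold rules and at most $W_\gen+z\Tmax$ for all symbolwise rules.
\end{theorem}

For constant $\lambda$, and for the GS decoder with fixed $K/\nout$, both maxima are proportional to $\delta$, while $z\Tmax$ does not depend on the outer code. Thus, for fixed $z$, (a) and (b) agree asymptotically for long outer codes. This is what we mean by {\em optimal}.

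\begin{IEEEproof}[Proof of (a)]
Fix a maximizer, and write $y(J):=\sum_{k\in J}y_k$ and $u(J):=\sum_{k\in J}u_k$. We claim that for every set $J$,
\begin{align}
  \Pr(\text{correct},\,J(v)=J)&\leq e^{-(Y-y(J)-o(1))\nin},\label{eqn:claim1}\\
  \Pr(\text{wrong},\,J(v)=J)&\leq e^{-(Y+u(J)-o(1))\nin}.\label{eqn:claim2}
\end{align}
The first bound is trivial if $y(J)=Y$. For $J=\emptyset$, the second follows from (\ref{eqn:beta}) with $T=0$, because $Y\leq E_0$.

For the threshold rule, $J=\{1,\ldots,k\}$ with $0\leq k\leq z$. If $k<z$, then $v\leq T_{k+1}$ and $\beta(T_{k+1})=Y-y(J)$, so (\ref{eqn:beta}) gives (\ref{eqn:claim1}). If $k>0$, then $v>T_k$, so (\ref{eqn:alpha}) and (T) give (\ref{eqn:claim2}).

Now consider the greedy rule. Since $\psi(b)\geq b$, we have $\Phi(y,u)=y\delta$ for all $u\geq y$. We may therefore assume $u_k\leq y_k$ for all $k$. The rule never overspends, so $Y-y(J)\leq\beta(v)$, and (\ref{eqn:beta}) gives (\ref{eqn:claim1}). For $J\neq\emptyset$, let $k:=\min J$ and $J':=J\setminus\{k\}$. Before step $k$, the rule has spent $\beta(T_{k+1})-y(J')$, and it cannot afford $y_k$. Thus,
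\begin{equation*}
  \beta(v)<\beta(T_k)-y(J').
\end{equation*}
The right side equals $\beta(T')$ for some $T'\in[T_k,\Tmax]$, so $v>T'$. By (\ref{eqn:slope}), $T'-T_k\geq2y(J')$. Together with (G), this gives
\begin{equation*}
  \alpha(T')\geq\alpha(T_k)+y(J')\geq Y+u_k+u(J').
\end{equation*}
Now (\ref{eqn:claim2}) follows from (\ref{eqn:alpha}).

An {\em outcome} specifies correctness and $J(v)$ for each of the $\nout$ positions. Suppose it causes $\tau_k$ erasures and $\varepsilon_k$ errors in trial $k$. In (\ref{eqn:claim1}) and (\ref{eqn:claim2}), a symbol contributes $y_k$ if it is an erasure in trial $k$, and $y_k+u_k$ if it is an error. By independence, the outcome has exponent at least
\begin{equation*}
  \sum_{k=1}^z\big(y_k(\tau_k+\varepsilon_k)+u_k\varepsilon_k\big).
\end{equation*}
If all trials fail, this is at least $\sum_k\Phi(y_k,u_k)$ by (\ref{eqn:fail}). There are at most $2^{(z+1)\nout}$ outcomes, a number independent of $\nin$.
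\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Let $X_k$ be the event that a symbol is wrong and kept in trial $k$. Pass to a subsequence on which $-\ln P_e/\nin$ tends to its upper limit and each $-\ln\Pr(X_k)/\nin$ tends to some $q_k\in[E_0,\infty]$. Number the trials such that $q_1\leq\cdots\leq q_z$. For threshold rules, this holds in the given order. Define $t_k$ by $\alpha(t_k)=\min\{q_k,\Tmax\}$.

{\em Step 1: Erasures.} Let $Z_k$ be the event that a symbol is wrong or is erased in all trials $l\geq k$. Then $X_l\subseteq Z_1\subseteq\cdots\subseteq Z_z$ for all $l$. We show that $Z_k$ has exponent at most $\beta(t_k)$. For $t_k=0$, this follows from $X_k\subseteq Z_k$. Otherwise, take $0<T<t_k$. By (\ref{eqn:posterior}), the probability that a symbol is correct, has $v\leq T$, and is kept in trial $l$ is at most $e^{T\nin}\Pr(X_l)$. Hence,
\begin{equation*}
  \Pr(Z_k)\geq\Pr(\text{wrong or }v\leq T)-e^{T\nin}\sum_{l\geq k}\Pr(X_l).
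\end{equation*}
The first term has exponent $\beta(T)$. The second has exponent at least $\alpha(t_k)-T>\beta(T)$. Letting $T\to t_k$ proves the assertion.

{\em Step 2: A convex program.} Let $z'$ be the number of trials with $q_k\leq\Tmax$. With all indices in $\{1,\ldots,z'\}$, let $V$ be the minimum of
\begin{equation*}
  \sum_k\big(x_k\alpha(t_k)+m_k\beta(t_k)\big)
\end{equation*}
over $x_k,m_k\geq0$ and $b_k\in[0,\delta]$, subject to
\begin{equation}\label{eqn:primal}
  \sum_l x_l+\sum_{l\leq k}m_l\geq\delta-b_k,\qquad \bar x_k\geq\psi(b_k).
\end{equation}
Here, $\bar x_k:=\sum_{l\geq k}x_l$ for threshold rules and $\bar x_k:=x_k$ for general rules. For $z'=0$, we put $V:=0$.

The program is convex, and large $x_k$ make it strictly feasible. By Lagrange duality, there are multipliers $y_k,u_k\geq0$ for the two constraints in (\ref{eqn:primal}) such that $V$ is the infimum of the Lagrangian. As this infimum is finite, the coefficients of $m_k$ and $x_k$ are nonnegative. This means
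\begin{equation*}
  \sum_{l\geq k}y_l\leq\beta(t_k),\qquad \sum_l y_l+\bar u_k\leq\alpha(t_k),
\end{equation*}
where $\bar u_k:=\sum_{l\leq k}u_l$ or $\bar u_k:=u_k$, respectively. The infimum is then $V=\sum_k\Phi(y_k,u_k)$.

Put $y_k=u_k=0$ for $z'<k\leq z$, and define $T_k\in[0,\Tmax]$ by $\beta(T_k)=\sum_{l\geq k}y_l$. Then (\ref{eqn:y}) holds and $T_k\geq t_k$. Since $\alpha$ is increasing, (T) or (G) holds, respectively. Therefore, $V\leq W_\thr$ for threshold rules and $V\leq W_\gen$ for general rules.

{\em Step 3: A failure event.} The feasible point $m_1=\delta$, with all other variables zero, shows $V\leq E_0\delta$. As $\alpha\geq E_0$, a minimizer has $\sum_kx_k\leq\delta$. We prescribe $X_k$ at $\lceil x_k\rceil$ positions for each $k\leq z'$. This needs at most $\delta+z\leq\nout$ positions. Then, for $k=1,\ldots,z'$ in turn, we prescribe $Z_k$ at $\lceil m_k\rceil$ further positions, as long as positions are left. If $z'<z$, we prescribe $Z_{z'+1}$ at all remaining positions. This last event has exponent $0$ by Step~1.

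Every trial $k>z'$ now has $\tau+\varepsilon=\nout$ and fails. A trial $k\leq z'$ has $\varepsilon\geq\bar x_k$, because for threshold rules $X_l\subseteq X_k$ whenever $l\geq k$. It also has $\tau+\varepsilon\geq\min\{\nout,\delta-b_k\}=\delta-b_k$. Thus, it fails by (\ref{eqn:fail}). By independence, the prescribed event has exponent at most $V+\sum_{k\leq z'}(\alpha(t_k)+\beta(t_k))$. Finally, $\alpha(t)+\beta(t)=2\beta(t)+t\leq\Tmax$ by (\ref{eqn:slope}).
\end{IEEEproof}

\section{Threshold Locations for Linear Profiles}\label{sec:locations}

For the linear profile, both maximizations reduce to one equation in one unknown. The exponents we obtain are achieved by the codes of Lemma~\ref{lemma:profile}(a). They are optimal if (\ref{eqn:linear}) is taken as exact, which is the viewpoint of \cite{ssbz:2011}. We do not claim that (\ref{eqn:linear}) is exact for a particular code.

Let $\gamma:=(1-s)/s\geq1$. For $g\geq0$, put $b_{z+1}:=0$ and $b_z:=g$. For $k=z,\ldots,1$, put
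\begin{equation}\label{eqn:rec}
  b_{k-1}:=\begin{cases}
    g+\gamma\psi(b_k)&\text{in case (T)},\\
    b_k+\gamma\psi(b_k)&\text{in case (G)}.
  \end{cases}
\end{equation}
With $\eta_l:=\gamma\psi'(b_l)$, define for $k=0,\ldots,z$
\begin{equation*}
  \Pi_k:=\begin{cases}
    1+\eta_1+\eta_1\eta_2+\cdots+\eta_1\cdots\eta_k&\text{in case (T)},\\
    (1+\eta_1)\cdots(1+\eta_k)&\text{in case (G)}.
  \end{cases}
\end{equation*}

\begin{theorem}\label{thm:location}
Consider the linear profile (\ref{eqn:linear}) with $0<s\leq1/2$ and an outer decoder as in Section~\ref{sec:conc}. In each of the cases (T) and (G), the equation
\begin{equation}\label{eqn:g}
  b_0=(1-s)\delta+sg
\end{equation}
has a unique solution $g\in(0,\delta)$. The maximum $W_\thr$ or $W_\gen$, respectively, equals $E_0(\delta-g)$. It is attained at
\begin{equation}\label{eqn:Tk}
  T_k=\frac{E_0}{s}\cdot\frac{\Pi_{k-1}-s}{\Pi_z-s},\qquad k=1,\ldots,z.
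\end{equation}
\end{theorem}

\begin{IEEEproof}
By induction, $b_z\leq\cdots\leq b_0$, and $b_0-g$ is continuous and non--decreasing in $g$. Hence, $b_0-sg$ is strictly increasing. It vanishes at $g=0$ and exceeds $(1-s)\delta$ at $g=\delta$. This gives the unique solution, for which all $b_k$ lie in $[0,\delta]$.

Take any feasible $T_k$ and $u_k$. Put $y_0:=sT_1$, so that $y_0+\cdots+y_z=E_0$ and
\begin{equation*}
  A_k:=\alpha(T_k)-Y=y_0/s+\gamma(y_1+\cdots+y_{k-1}).
\end{equation*}
Let $x_k:=(b_{k-1}-b_k)/\gamma\geq0$. By (\ref{eqn:rec}), $\psi(b_k)$ equals $\sum_{l\geq k}x_l$ in case (T) and $x_k$ in case (G). In either case, the constraints yield
\begin{align*}
  \sum_{k=1}^z u_k\psi(b_k)&\leq\sum_{k=1}^z A_kx_k\\
  &=y_0\,\frac{b_0-g}{1-s}+\sum_{k=1}^z y_k(b_k-g).
\end{align*}
By (\ref{eqn:g}), the coefficient of $y_0$ is $\delta-g$. Consequently,
\begin{align*}
  \sum_{k=1}^z\Phi(y_k,u_k)&\leq\sum_{k=1}^z\big(y_k(\delta-b_k)+u_k\psi(b_k)\big)\\
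  &\leq E_0(\delta-g).
\end{align*}

Now choose the $T_k$ by (\ref{eqn:Tk}). They are increasing and lie in $(0,E_0/s)$. With $C:=E_0/(\Pi_z-s)$, we get $y_k=C(\Pi_k-\Pi_{k-1})$ and $A_k=C\gamma\Pi_{k-1}$. Put $u_k:=A_k-A_{k-1}$ in case (T), where $A_0:=0$, and $u_k:=A_k$ in case (G). All constraints are tight, so the second inequality of the last display is an equality. The definition of $\Pi_k$ gives $y_k=u_k\psi'(b_k)$. By convexity, $b_k$ then attains the minimum in $\Phi(y_k,u_k)$, so the first inequality is an equality as well.
\end{IEEEproof}

We write $g_\thr$ and $g_\gen$ for the two losses.

\begin{corollary}\label{cor:lambda}
For constant $1<\lambda\leq2$, Theorem~\ref{thm:location} holds with $\Pi_k=\sum_{i=0}^k(\gamma\mu)^i$ in case (T) and $\Pi_k=(1+\gamma\mu)^k$ in case (G). The losses satisfy
\begin{align*}
  \delta/g_\thr&=1+\sum_{i=1}^z(\gamma^i+\gamma^{i-1})\mu^i,\\
  \delta/g_\gen&=1+\sum_{i=1}^z\binom{z}{i}(\gamma^i+\gamma^{i-1})\mu^i.
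\end{align*}
\end{corollary}

\begin{IEEEproof}
We have $\eta_l=\gamma\mu$ and $b_0=g\Pi_z$. Thus, (\ref{eqn:g}) reads $\delta/g=1+(\Pi_z-1)/(1-s)$, and $1/(1-s)=1+1/\gamma$.
\end{IEEEproof}

For $s=1/2$ and $\lambda<2$, the corollary gives
\begin{equation*}
  \frac{g_\thr}{\delta}=\frac{2-\lambda}{2\big(\frac{1}{\lambda-1}\big)^z-\lambda},\qquad
  \frac{g_\gen}{\delta}=\frac{1}{2\big(\frac{\lambda}{\lambda-1}\big)^z-1}.
\end{equation*}
The first formula is \cite[Theorem~3]{ssbz:2011}. The corresponding ratio in (\ref{eqn:Tk}) is $(2\mu^{k-1}-\lambda)/(2\mu^z-\lambda)$. This is \cite[Theorem~2]{ssbz:2011}, where the power $z-1$ in the denominator should read $z$.

For the same $\lambda$ and $\delta$, Corollary~\ref{cor:lambda} shows that the greedy rule has a strictly larger exponent than that of \cite{ssbz:2011} whenever $z\geq2$. For $s<1/2$, the thresholds (\ref{eqn:Tk}) already give a strictly larger exponent, for every $z\geq1$.

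\section{The GS List Decoder Without Tangents}\label{sec:GS}

By (\ref{eqn:psiGS}), Theorem~\ref{thm:location} applies directly to the GS decoder, for every $s$. Trial $k$ operates at its own tradeoff factor $1+1/\psi'(b_k)$, whereas a tangent decoder imposes one factor on all trials. In the setting of \cite{ssbz:2011}, we can evaluate the losses further. Note that $g/K$ depends only on $z$, $s$, and $K/\nout$.

\begin{theorem}\label{thm:GS}
Consider the GS decoder and the linear profile with $s=1/2$. Let $\sim$ refer to $z\to\infty$ with $K/\nout$ fixed.

(a) The threshold rule has
\begin{equation*}
  g_\thr\sim\frac{\pi^2K}{4z^2}.
\end{equation*}

(b) Let $\xi>1$ be the solution of $2\xi^{2^z}-\xi=\nout/K$. The greedy rule has $\Pi_k=2^k\xi^{2^z-2^{z-k}}$ and
\begin{equation*}
  g_\gen=K(\xi-1)\sim\frac{K}{2^z}\,\ln\frac{\nout+K}{2K}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
(a) Here, $b_{k-1}-b_k=g+b_k^2/K$ for $k=1,\ldots,z+1$, and $\delta/2\leq b_0\leq\delta$. In particular, $g\leq\delta/(z+1)$. Let $I_k$ be the integral of $1/(g+b^2/K)$ over $[b_k,b_{k-1}]$. The integrand is decreasing, and
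\begin{equation*}
  g+\frac{b_{k-1}^2}{K}=(b_{k-1}-b_k)\left(1+\frac{b_{k-1}+b_k}{K}\right).
\end{equation*}
Therefore, $(1+2b_{k-1}/K)^{-1}\leq I_k\leq1$. Moreover,
\begin{equation*}
  I:=\sum_{k=1}^{z+1}I_k=\sqrt{\frac Kg}\arctan\frac{b_0}{\sqrt{Kg}}\sim\frac\pi2\sqrt{\frac Kg}.
\end{equation*}
Fix $\zeta>0$. At most $(1+2\zeta)I$ intervals have $b_{k-1}\leq\zeta K$. Of the others, all but at most one have $b_k>\zeta K$ and thus length at least $\zeta^2K$. Hence,
\begin{equation*}
  I\leq z+1\leq(1+2\zeta)I+1+\delta/(\zeta^2K).
\end{equation*}
As $\zeta$ is arbitrary, $I\sim z$, which proves (a).

(b) Here, (\ref{eqn:rec}) becomes
\begin{equation*}
  1+b_{k-1}/K=(1+b_k/K)^2.
\end{equation*}
With $\xi:=1+g/K$, we obtain $1+b_k/K=\xi^{2^{z-k}}$ and $1+\eta_k=2\xi^{2^{z-k}}$. This gives $\Pi_k$. Since $\delta+K=\nout$, (\ref{eqn:g}) is the stated equation for $\xi$. It implies $\xi^{2^z}\leq\nout/K$, so $\xi\to1$ and $2^z\ln\xi\to\ln\frac{\nout+K}{2K}$.
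\end{IEEEproof}

This quantifies the trade between GS and BMD trials proposed in \cite{ssbz:2011}. For $s=1/2$, BMD decoding has $g_\thr=\dout/(2z+1)$ and $g_\gen=\dout/(2^{z+1}-1)$. With thresholds, matching the loss of $z_\mathrm{GS}$ GS trials therefore takes
\begin{equation*}
  z_\mathrm{BMD}\sim\frac{2\dout}{\pi^2K}\,z_\mathrm{GS}^2
\end{equation*}
BMD trials. If both decoders use the greedy rule, $z_\mathrm{GS}+O(1)$ BMD trials suffice.

\section{Adaptive Erasing with Constant $\lambda$}\label{sec:adaptive}

Theorem~\ref{thm:main}(b) does not cover strategies that inspect all reliabilities before erasing. These are usually rated by Forney's generalized distance. For normalized reliabilities $w_j\in[0,1]$, it is, up to a factor,
\begin{equation*}
  \Delta:=\sum_{j\ \text{correct}}(1-w_j)+\sum_{j\ \text{wrong}}(1+w_j).
\end{equation*}
The known adaptive strategies use nested patterns. For large $\delta$, they succeed whenever $\Delta<\delta-g$, where $g/\delta$ is about $1/(4z)$ for $\lambda=2$ \cite{kovalev, weber} and of order $(\mu^2)^{-z}$ for $\lambda<2$ \cite{sidorenko:2009, chaaban}. We raise the base from $\mu^2$ to $1+\mu^2$.

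\begin{theorem}\label{thm:adaptive}
Let the outer decoder succeed whenever $\tau+\lambda\varepsilon<\delta$, where $1<\lambda\leq2$, and let
\begin{equation*}
  g:=\frac{\delta}{\lambda\big((1+\mu+\mu^2)(1+\mu^2)^{z-1}-1\big)}.
\end{equation*}
From the $w_j$ alone, one can compute $z$ erasure patterns such that some trial succeeds whenever $\Delta<\delta-g$. For inner codes with any profile, this gives $P_e$ an exponent of at least $E_0(\delta-g)$.
\end{theorem}

\begin{IEEEproof}
Let $h(w,a):=\min\{a-w,\,w-a/\mu\}$. Given nonnegative weights $\mathbf{y}=(y_1,\ldots,y_z)$ with sum $Y$, keep symbol $j$ in a set $J_j$ of trials that maximizes $h_j:=h(w_j,y(J_j))$. Then
\begin{align*}
  1-w_j&\geq Y-y(J_j)+(1-Y+h_j),\\
  1+w_j&\geq Y+(\lambda-1)y(J_j)+(1-Y+h_j).
\end{align*}
Summing gives $\Delta\geq\sum_ky_k(\tau_k+\lambda\varepsilon_k)+\sum_j(1-Y+h_j)$. If all trials fail, then
\begin{equation*}
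  \Delta\geq\Gamma(\mathbf{y}):=Y\delta+\sum_j(1-Y+h_j).
\end{equation*}
The receiver can compute $\Gamma$. We construct $\mathbf{y}$ and $\mathbf{y}'$ with $\Gamma(\mathbf{y})+\Gamma(\mathbf{y}')\geq2(\delta-g)$, and let the receiver use the one with larger $\Gamma$.

Put $c:=2g/\delta$ and $f(a):=\mu(a+c)$. With $S_k$ and $S'_k$ denoting the partial sums of $\mathbf{y}$ and $\mathbf{y}'$, let
\begin{align*}
  y_1&:=f(0), & y'_1&:=f(y_1),\\
  y_{k+1}&:=f(S'_k), & y'_{k+1}&:=\mu y_{k+1}.
\end{align*}
Then $S'_k+c=c(1+\mu+\mu^2)(1+\mu^2)^{k-1}$ and $S_k+c=S'_k/\mu$. Hence, $Y+Y'+c=\lambda S'_z=2$.

Call a pair $(a,a')$ {\em close} if $a\leq f(a')$ and $a'\leq f(a)$. For a close pair, checking the four combinations in the two minima shows that $h(w,a)+h(w,a')+c\geq0$ whenever
\begin{equation}\label{eqn:interval}
  (a+a')/\mu-c\leq2w\leq a+a'+c.
\end{equation}
A {\em chain} is a sequence of close pairs in which the successor of $(a,a')$ has coordinate sum at most $f(a)+f(a')$. The sequence $\mathcal{C}_1:=((0,0),(y_1,0),(y_1,y'_1))$ is a chain.

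Suppose $\mathcal{C}_k$ is a chain from $(0,0)$ to $(S_k,S'_k)$. Its translate by $(y_{k+1},y'_{k+1})$ is also a chain, because $f(a+t)=f(a)+\mu t$, $\mu\geq1$, and $y'_{k+1}=\mu y_{k+1}$. Let $\mathcal{C}_{k+1}$ consist of $\mathcal{C}_k$, the close pair $(y_{k+1},S'_k)$, and this translate. The two new steps are admissible, since $y_{k+1}=f(S'_k)$, $S'_k=f(S_k)$, and $y'_{k+1}\leq f(y_{k+1})$.

Thus, $\mathcal{C}_z$ is a chain from $(0,0)$ to $(Y,Y')$ whose coordinates are subset sums of $\mathbf{y}$ and $\mathbf{y}'$, respectively. For $w\in[0,1]$, take its first pair with $2w\leq a+a'+c$. It exists because $Y+Y'+c=2$. The left inequality of (\ref{eqn:interval}) is trivial for the initial pair and otherwise follows from the chain condition. Hence, $h_j+h'_j+c\geq0$ for every $j$, and
\begin{equation*}
  \Gamma(\mathbf{y})+\Gamma(\mathbf{y}')\geq(2-c)\delta=2(\delta-g).
\end{equation*}

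For the last assertion, let $w_j$ be $v_j/(2E_0)$ clipped to $[0,1]$. Split $[0,1]$ into finitely many cells of width at most $\zeta$. The inner codes have the linear profile with $s=1/2$. So the event that a symbol lies in the cell of $w$ and is correct has exponent at least $E_0(1-w-\zeta)$. The corresponding event for a wrong symbol has exponent at least $E_0(1+w-\zeta)$. By the union bound, $\{\Delta\geq\delta-g\}$ has exponent at least $E_0(\delta-g-\zeta\nout)$. Let $\zeta\to0$.
\end{IEEEproof}

\section{Numerical Results -- Five Greedy Trials Can Replace Ten}\label{sec:num}

We take the outer parameters $\nout=255$, $\kout=144$, $\dout=112$ from \cite{ssbz:2011} and the linear profile with $s=1/2$. Table~\ref{tab:loss} lists the losses. Its first row evaluates \cite[Theorem~3]{ssbz:2011} for the tangent decoders in \cite[Table~I]{ssbz:2011}. The other rows evaluate Theorem~\ref{thm:location}.

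\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c|c}
Decoder and rule & $z=1$ & $z=5$ & $z=10$\\
\hline\hline
GS, tangent \cite{ssbz:2011} & $32.48$ & $6.95$ & $2.96$\\
GS, thresholds (\ref{eqn:Tk}) & $32.43$ & $6.20$ & $2.32$\\
GS, greedy & $32.43$ & $1.50$ & $0.046$\\
\hline
BMD, thresholds & $37.33$ & $10.18$ & $5.33$\\
BMD, greedy & $37.33$ & $1.78$ & $0.055$
\end{tabular}
\vspace{0.2cm}
\caption{Loss $g$ in the guaranteed exponent $E_0(112-g)$.}
\label{tab:loss}
\end{table}

Five greedy trials, even with the BMD decoder, guarantee a larger exponent than ten GS trials with thresholds. The table compares achievable exponents only. At this short outer length, the term $z\Tmax$ in the converse is not negligible.

\section{Conclusions}\label{sec:conclusions}

We extended the threshold theorem of \cite{ssbz:2011} from constant $\lambda$ to convex capability functions, from linear to general inner profiles, and from thresholds to all symbolwise rules. For exact profiles, a fixed number of trials, and long outer codes, the greedy rule is asymptotically optimal in this class. Under the approximation of \cite{ssbz:2011}, the GS decoder has a loss of order $z^{-2}$ with the best thresholds and of order $2^{-z}$ with the greedy rule. For constant $\lambda$, an adaptive choice between two weight vectors reduces the loss of that model further. We have no matching converse for adaptive strategies and leave their optimum open.

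\end{document}
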